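\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\M{\mathbb M}\def\BB{\mathbb B}
\def\X{\mathbf X}\def\Y{\mathbf Y}\def\C{\mathbf C}\def\one{\mathbf 1}
\def\cS{\mathcal S}\def\cL{\mathcal L}\def\cK{\mathcal K}\def\cR{\mathcal R}
\def\av{\operatorname{av}}\def\eps{\varepsilon}

\title{Minimax layerwise estimation for large-scale multi-response regression with incomplete outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sparse factor regression relates $q$ responses to $p$ predictors through a few rank-one layers. When $m$ of the $nq$ outcomes are observed, Dong, Li and Zheng (2021) estimate a layer involving $s_k$ predictors with error of order $\{s_k(n+q)\log(n+q)/m\}^{1/2}$. We give a polynomial-time estimator whose errors for the left singular vector, the right singular vector and the normalized singular value are of order $\{s_k\log(ep/s_k)/m\}^{1/2}$, $(q/m)^{1/2}$ and $m^{-1/2}$. The sampling probabilities may be unknown and non-uniform, and the design needs only a restricted eigenvalue. These rates hold once $m\gtrsim(n+q)\log^3(n+q)$, which the earlier theorem already assumes when $n\asymp q$, and we prove matching lower bounds. For smaller $m$ we obtain bounds that still imply the earlier ones.
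\end{abstract}

\section{Introduction}

Studies in genomics, finance and recommendation often explain many outcomes by one collection of predictors. Sparse factor regression summarizes such a relation by writing the coefficient matrix as a short sum of layers $\C_k^*=d_k^*u_k^*v_k^{*\top}$. The sparse vector $u_k^*$ defines a factor, $v_k^*$ gives its effect on the outcomes, and $d_k^*$ measures its strength. Since these objects are interpreted one at a time, error bounds are needed for each of them.

With complete outcomes, sharp or nearly sharp rates for the whole coefficient matrix are known \cite{BSW,MMS}. Layerwise bounds of order $\sqrt s\,(n^{-1/2}+q^{-1/2})$ for $s$-sparse factors appear in \cite{ZLWW,DLZ}.

With incomplete outcomes, the closest work is the PEER method of Dong, Li and Zheng \cite{DLZ}. It completes the response matrix and then runs one Lasso per factor. Their Theorem 3.1 bounds six layerwise losses by $B_n$ or $\sqrt{s_k}B_n$, where $s_k=\|u_k^*\|_0$ and, up to constants,
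\[
B_n=\sqrt{(n+q)\log(n+q)/m}.
\]
It concerns the global minimizer of a rank-constrained problem. Later results address other aspects of the model. Mai and Alquier \cite{MA} bound the squared prediction error by $r(p+q)/m$ up to a logarithm. Under uniform sampling, Yang and Ma \cite{YM} replace $n$ by the dimension of the column space of the design, in both the error and the sample size. Neither uses sparsity, so neither gains when the design has rank $n$. Debiased estimates in matrix completion have been developed for uniform sampling \cite{CFMY,XY} and for probabilities varying along one index \cite{CKL}. We know of no layerwise result that improves on \cite{DLZ} in its setting.

The loss in \cite{DLZ} arises because the error of an estimated factor enters the Lasso through its Euclidean norm. We construct factor estimates whose error in each fixed direction is only of order $m^{-1/2}$. The obstacle is bias. A completion method multiplies row estimates by column estimates, and an unknown sampling distribution may favor exactly the pairs whose errors are correlated. We identify those pairs from the weights already used and exclude them from the next correction.

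The paper makes three contributions. First, it improves all six bounds of \cite[Theorem 3.1]{DLZ}, as Table \ref{tab} shows, and drops the upper bound on row and column sampling rates. Second, the estimator runs in polynomial time. Third, the new rates are shown to be minimax optimal.

\begin{table}[h]\centering
\begin{tabular}{lcc}\toprule
Loss & Bound in \cite{DLZ} & Minimax rate\\\midrule
$\|\widehat u_k-u_k^*\|_2$, \ $n^{-1/2}\|\X(\widehat u_k-u_k^*)\|_2$ & $\sqrt{s_k}B_n$ & $\sqrt{\bar s_k/m}$\\
$\|\widehat v_k-v_k^*\|_2$ & $B_n$ & $\sqrt{q/m}$\\
$q^{-1/2}|\widehat d_k-d_k^*|$ & $B_n$ & $\sqrt{1/m}$\\
$q^{-1/2}\|\widehat\C_k-\C_k^*\|_F$, \ $(nq)^{-1/2}\|\X(\widehat\C_k-\C_k^*)\|_F$ & $\sqrt{s_k}B_n$ & $\sqrt{(q+\bar s_k)/m}$\\\bottomrule
\end{tabular}
\caption{Rates at a fixed confidence level for $m\gtrsim(n+q)\log^3(n+q)$. Here $\bar s_k=\min\{s_k\log(ep/s_k),n\}$.}\label{tab}
\end{table}

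Section \ref{sec:method} describes the model and the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. The two appendices contain the proofs.

\section{Model and Methodology}\label{sec:method}

\subsection{Model setting and notation}

As in \cite{DLZ}, let $\Y=\X\C^*+\mathbf E\in\R^{n\times q}$, where the fixed design $\X\in\R^{n\times p}$ has columns of norm $\sqrt n$, and
\[
\C^*=\sum_{k=1}^r d_k^*u_k^*v_k^{*\top}=U^*D^*V^{*\top},\qquad
n^{-1}(\X U^*)^\top\X U^*=V^{*\top}V^*=I_r .
\]
Put $M=\X\C^*$ and $z_k^*=n^{-1/2}\X u_k^*$. Only a random subset of the entries $y_{ij}$ is observed, and its expected size is at most $m$. The pair $(u_k^*,v_k^*)$ is identified up to a common sign, and all error bounds are understood after the best choice of this sign.

We write $|\cdot|$ for the Euclidean or Frobenius norm of an array whose size depends only on $r$. The symbol $\circ$ is the entrywise product, $\one$ is a vector or matrix of ones, and $\av(G_{ij})=(nq)^{-1}\sum_{i,j}G_{ij}$. The largest absolute entry of $G$ is $\|G\|_{\max}$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The factorization norm $\gamma_2(G)$ is the minimum of $\max_i\|a_i\|_2\max_j\|b_j\|_2$ over all representations $G_{ij}=a_i^\top b_j$.

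\subsection{Layerwise estimation via balanced refinement}

We keep the two steps of PEER and replace the first. The method uses the constants of Section \ref{sec:cond} and two tuning constants, $c_0\in(0,1]$ and $K_1$, fixed in the proofs. Set
\begin{gather*}
\ell=\log(n+q),\quad h=\frac m{n+q},\quad B_n=\sqrt{\ell/h},\quad \tau=B_n^{1/2}\vee h^{-1/6},\\
T=\lfloor c_0/B_n\rfloor\wedge\lceil\log m/\log(1/\tau)\rceil .
\end{gather*}
Send each observed entry independently to at most one of the folds $\mathrm I,\mathrm{II},\mathrm{III},\mathrm{IV}$, $1,\dots,T$, $1',\dots,T'$, listed in order of use. The probabilities are
\[
\varrho_{\rm I}=\tau^2/16,\qquad \varrho_{\rm II}=\varrho_{\rm III}=\varrho_{\rm IV}=1/16,\qquad
\varrho_t=\varrho_{t'}=(2^{t-T}+T^{-1})/24,
\]
and their sum is at most $1/2$. Let $\M_f$ be the set of locations in fold $f$, and let $\alpha_f=\varrho_fm/(\mu nq)$. If an operation below is undefined, the method returns zero.

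\paragraph{Step one (a): a pilot estimate.}
\begin{enumerate}
\item[(i)] Let $\check M$ minimize $\sum_{\M_{\rm I}}(y_{ij}-G_{ij})^2$ subject to $\gamma_2(G)\le L^2/\gamma_d$. Let $\widehat r$ count its singular values above $\gamma_d\sqrt{nq}/2$, and let $\check Z$ contain the corresponding left singular vectors. Put $\check b_j=n^{-1/2}\check Z^\top\check M_{\cdot j}$.
\item[(ii)] Let $\epsilon_0=\gamma_d^2/(100L^2)$. Rank all columns by their number of entries in fold II, and separately by their mean of $(y_{ij}-\check M_{ij})^2$ in fold II. Discard the top $\lceil\epsilon_0q\rceil$ columns in each ranking, and call the remaining set $S$.
\item[(iii)] For each row $i$, choose $w_j\in\R^{\widehat r}$, indexed by the $j\in S$ with $(i,j)\in\M_{\rm III}$, to minimize
\[
\sum_j|w_j|+\Big(h\sum_j|w_j|^2\Big)^{1/2}\quad\text{subject to}\quad\sum_jw_j\check b_j^\top=I_{\widehat r}.
\]
Put $\widetilde a_i=\sum_jw_jy_{ij}$.
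\item[(iv)] Obtain $\widetilde b_j$ for every column in the same way, using fold IV and all the $\widetilde a_i$. Put $\widetilde M_{ij}=\widetilde a_i^\top\widetilde b_j$.
\end{enumerate}
Write $\widetilde M=\Phi\Lambda\Psi^\top$, where $\Lambda$ is positive diagonal, $\Phi^\top\Phi=nI_{\widehat r}$ and $\Psi^\top\Psi=qI_{\widehat r}$. The rows of $\Phi$ and $\Psi$ are $\phi_i^\top$ and $\psi_j^\top$.

\paragraph{Step one (b): refinement.}
Consider triples $\theta=(A,B,H)\in\R^{n\times\widehat r}\times\R^{q\times\widehat r}\times\R^{\widehat r\times\widehat r}$, where $A$ and $B$ have rows $a_i^\top$ and $b_j^\top$. Put $\theta_{ij}=(a_i,b_j,H)$, and use the Hilbert norm $\|\theta\|^2=\av(|\theta_{ij}|^2)$. Define
\begin{gather*}
\cS(G)=\Big(\frac{G\Psi}q,\frac{G^\top\Phi}n,\frac{\Phi^\top G\Psi}{nq}\Big),\qquad
\cL\theta=A\Psi^\top+\Phi B^\top-\Phi H\Psi^\top,\\
\cR_W\theta=\cS\{(\one-W)\circ\cL\theta\}.
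\end{gather*}
The target is $\theta^*=\cS(M)=(A^*,B^*,H^*)$, which determines $M=A^*H^{*-1}B^{*\top}$. We start from $\theta^0=\cS(\widetilde M)=(\Phi\Lambda,\Psi\Lambda,\Lambda)$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and set
\[
F(\theta)_{ij}=(\cL\theta)_{ij}+\chi\Big(\frac{|\theta_{ij}-\theta^0_{ij}|}{K_1\tau}\Big)\{a_i^\top H^{-1}b_j-(\cL\theta)_{ij}\}.
\]
The second term is zero wherever the cutoff vanishes.

Let $\Sigma_0=0$ and $\BB_0=\emptyset$. For $t=1,\dots,T$, let $W_t$ minimize the operator norm $\|\cR_W\|$ over all $W$ that are supported on $\M_t\setminus\BB_{t-1}$, have entries in $[0,1/\alpha_t]$, and have every row average and column average at most $2$. Then update
\begin{align}
\theta^t&=\cS\big[F(\theta^{t-1})+W_t\circ\{\Y-F(\theta^{t-1})\}\big],\label{eq:update}\\
\Sigma_t&=P_t\Sigma_{t-1}P_t^\top+\sum_{i,j}\iota^t_{ij}\iota_{ij}^{t\top},\qquad
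\BB_t=\{(i,j):(\Sigma_t)_{i,n+j}>m^{-3/4}\}.\label{eq:block}
\end{align}
Here, with $\mathbf e_1,\dots,\mathbf e_{n+q}$ the standard basis,
\[
P_t=\begin{pmatrix}I_n&(\one+W_t)/q\\(\one+W_t)^\top/n&I_q\end{pmatrix},\qquad
\iota_{ij}^t=W_{t,ij}\Big(\frac{\mathbf e_i}q+\frac{\mathbf e_{n+j}}n\Big).
\]
The matrix $\Sigma_t$ controls the covariances between the current row and column estimates. Thus $\BB_t$ blocks the entries at which their product could be noticeably biased.

Let $\widehat\theta=(\widehat A,\widehat B,\widehat H)$ be the last iterate. Repeat the refinement from $\theta^0$ on folds $1',\dots,T'$ to obtain $\widehat\theta'=(\widehat A',\widehat B',\widehat H')$.

\paragraph{Step one (c): singular triplets.}
Let $\widehat G_A$ and $\widehat G_B$ be the symmetric parts of $\widehat A^\top\widehat A'/n$ and $\widehat B^\top\widehat B'/q$. Let $\widehat\varsigma_k,\widehat\xi_k,\widehat\eta_k$ be the $k$th singular value and the left and right singular vectors of $\widehat G_A^{1/2}\widehat H^{-1}\widehat G_B^{1/2}$. Set
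\[
\widehat d_k=\sqrt q\,\widehat\varsigma_k,\qquad
\widehat z_k=n^{-1/2}\widehat A\widehat G_A^{-1/2}\widehat\xi_k,\qquad
\widehat v_k=q^{-1/2}\widehat B\widehat G_B^{-1/2}\widehat\eta_k .
\]

\paragraph{Step two.} As in PEER, compute in parallel
\begin{equation}\label{eq:lasso}
\widehat u_k\in\arg\min_u\ n^{-1}\|\sqrt n\,\widehat z_k-\X u\|_2^2+\lambda_k\|u\|_1,\qquad
\widehat\C_k=\widehat d_k\widehat u_k\widehat v_k^\top .
\end{equation}

Every optimization above is a semidefinite program of polynomial size, and an error of $1/m$ in an objective value affects only constants. The method therefore runs in polynomial time.

Several ingredients are borrowed. Least squares under a $\gamma_2$ constraint is studied in \cite{SS,CZ}. Weights that imitate uniform sampling are due to \cite{CG,WWMC}, and discarding and then re-estimating unreliable rows and columns appears in \cite{KLLST}. Fresh folds for successive corrections go back to \cite{Gross,JNS}. The update \eqref{eq:update} combines the debiasing step of \cite{CFMY,XY} with the reconstruction from sketches in \cite{CW}. Independent copies are used to remove the bias of singular vectors in \cite{KX}. The new elements are the blocking rule \eqref{eq:block} and the analysis of the bias and fluctuation of the resulting iteration.

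\section{Theoretical properties}\label{sec:theory}

\subsection{Technical conditions}\label{sec:cond}

\begin{condition}\label{c1}
The errors $e_{ij}$ are independent, with mean zero, common variance $\sigma^2$, and $\|e_{ij}\|_{\psi_2}\le\bar\sigma$.
\end{condition}
\begin{condition}\label{c2}
We have $\|\X\C^*\|_{\max}\le L$ and $d_k^*-d_{k+1}^*\ge\gamma_d\sqrt q$ for $1\le k\le r$, where $d_{r+1}^*=0$.
\end{condition}
\begin{condition}\label{c3}
Entries are observed independently of each other and of $\mathbf E$, with unknown probabilities satisfying $\pi_{ij}\ge m/(\mu nq)$ and $\sum_{i,j}\pi_{ij}\le m\le nq$.
\end{condition}
\begin{condition}\label{c4}
For some $s\ge\max_ks_k$, we have $\|\X\delta\|_2^2\ge\rho_ln\|\delta_J\|_2^2$ whenever $|J|\le s$ and $\|\delta_{J^c}\|_1\le3\|\delta_J\|_1$.
\end{condition}

These conditions come from \cite{DLZ}. We regard $\bar\sigma,L,\gamma_d,\mu,\rho_l$ as positive constants, and $\lesssim$ hides a factor depending only on them. Condition \ref{c2} makes explicit the bound $d_r^*\gtrsim\sqrt q$, which the proofs in \cite{DLZ} also use. Both there and here the rank is bounded, since $r\gamma_d\le d_1^*/\sqrt q\le L$.

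The proofs in \cite{DLZ} treat the locations as $m\le nq$ independent draws from a distribution $\Pi$ with $\Pi_{ij}\ge1/(\mu nq)$. That model reduces to Condition \ref{c3}. Keep the first $N$ draws, with $N\sim\mathrm{Poisson}(m/2)$, and delete repeats. Up to the event $N>m$, of probability at most $e^{-m/6}$, entries are then observed independently with probabilities $1-e^{-m\Pi_{ij}/2}\ge m/(4\mu nq)$. We do not need the upper bound on the marginals of $\Pi$ imposed in \cite{DLZ}.

\subsection{Main results}

Fix any $K\ge1$ and define
\[
\eps_n(y)=\sqrt{\frac{(1+B_n\ell)\,y}m}+e^{-K/B_n}.
\]
The first lemma describes step one and makes no use of sparsity.

\begin{lemma}\label{lem:main}
Assume Conditions \ref{c1}--\ref{c3}. There are $c_0,K_0,K_1$, depending only on $K$ and the constants in these conditions, with the following property. Let $m\ge K_0(n+q)\ell$ and $1\le x\le2\ell$. For each $k$, let $\mathcal F_k$ be a nonrandom family of at most $e^{y_k}$ orthogonal projections on $\R^n$, each of rank at most $y_k$. With probability at least $1-e^{-x}-(n+q)^{-2}$, we have $\widehat r=r$ and, for all $k\le r$,
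\[
\max_{P\in\mathcal F_k}\|P(\widehat z_k-z_k^*)\|_2\lesssim\eps_n(y_k+x),\quad
\|\widehat v_k-v_k^*\|_2\lesssim\eps_n(q),\quad
\frac{|\widehat d_k-d_k^*|}{\sqrt q}\lesssim\eps_n(x).
\]
\end{lemma}

\begin{theorem}[Layerwise estimation and prediction bounds]\label{th:main}
Assume Conditions \ref{c1}--\ref{c4}, $m\ge K_0(n+q)\ell$ and $1\le x\le2\ell$. Choose $\lambda_k\ge K_2\eps_n(\bar s_k+x)/\sqrt{s_k}$, where $K_2$ is a large enough constant. With probability at least $1-e^{-x}-(n+q)^{-2}$, we have $\widehat r=r$ and, for all $k\le r$,
\begin{gather*}
\|\widehat u_k-u_k^*\|_2+\frac{\|\X(\widehat u_k-u_k^*)\|_2}{\sqrt n}\lesssim\sqrt{s_k}\lambda_k,\\
\|\widehat v_k-v_k^*\|_2\lesssim\eps_n(q),\qquad \frac{|\widehat d_k-d_k^*|}{\sqrt q}\lesssim\eps_n(x),\\
\frac{\|\widehat\C_k-\C_k^*\|_F}{\sqrt q}+\frac{\|\X(\widehat\C_k-\C_k^*)\|_F}{\sqrt{nq}}\lesssim\sqrt{s_k}\lambda_k+\eps_n(q).
\end{gather*}
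\end{theorem}

Up to constants, this covers the whole range of \cite[Theorem 3.1]{DLZ}. Take $x=2\ell$ and the smallest permitted $\lambda_k$. Every bound is then at most a constant times $\eps_n(n+q)\lesssim B_n$, so the factor $\sqrt{s_k}$ disappears. When $m<K_0(n+q)\ell$, the earlier bounds are at least of constant order, and the zero estimate meets them.

\begin{corollary}[Optimal rates]\label{cor}
Assume Conditions \ref{c1}--\ref{c4} and $m\ge c_*(n+q)\ell^3$ for a fixed $c_*\in(0,1]$. Take $K=c_*^{-1/2}$. For $n+q$ large enough, Theorem \ref{th:main} holds with $\eps_n(y)$ replaced by $\sqrt{y/m}$ and constants that also depend on $c_*$. For fixed $x$, the smallest permitted $\lambda_k$ gives the rates in Table \ref{tab}.
\end{corollary}

Indeed, in this case $B_n\ell\le K$ and $e^{-K/B_n}\le(n+q)^{-1}\le m^{-1/2}$. Condition 3.5 of \cite{DLZ} includes $m\gtrsim(n\wedge q)\ell^3$, so for $n\asymp q$ the corollary needs no further assumption. The choice $\lambda_k\asymp\sqrt{\{\log(ep)+x\}/m}$ does not require $s_k$, and it replaces $\bar s_k$ by $s_k\log(ep)$.

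For example, let $n=q$ and $m\asymp n\log^3n$, with $s_k$ bounded and $p$ polynomial in $n$. The earlier bound for $u_k^*$ is of order $1/\log n$, and ours is of order $1/(\sqrt n\log n)$.

The last result shows that none of the six rates can be improved.

\begin{theorem}[Minimax lower bounds]\label{th:lower}
Let $e_{ij}$ be independent $N(0,\sigma^2)$ and let $\pi_{ij}=m/(nq)$. Let $\X$ be any design that satisfies Condition \ref{c4} and $\|\X\|_{\max}\le K_X$. Fix $r$ and integers $r<s_k\le s\wedge(p/4)$. Suppose that $L$ and $m/\{(n+q)\ell\}$ exceed constants depending on $r,\sigma,\gamma_d,\rho_l,K_X$. Then there is $c>0$, depending on the same quantities, with the following property. For every $k\le r$, every loss in Table \ref{tab} and every estimator, there is a rank-$r$ matrix $\C^*$, satisfying Condition \ref{c2} and $\|u_l^*\|_0\le s_l$ for all $l$, under which the loss is at least $c$ times the listed minimax rate with probability at least $1/4$.
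\end{theorem}

\section{Discussion}\label{sec:disc}

We have determined the minimax rate of every layerwise loss considered in \cite{DLZ} for $m\gtrsim(n+q)\ell^3$. Unknown non-uniform sampling, the other layers and the restriction to polynomial time each cost at most a constant factor.

Several questions remain. For $m$ between $(n+q)\ell$ and $(n+q)\ell^3$, we improve the earlier bounds but do not prove optimality, and we do not treat smaller $m$. The method takes the model constants as inputs, and we have not optimized the dependence on them. Its semidefinite programs are also heavier than the iterations of PEER, and we make no claim about numerical performance.

\appendix
\section{Proofs of main results}

Except in the proof of Theorem \ref{th:lower}, $c$ and $C$ denote positive constants depending only on $\bar\sigma,L,\gamma_d,\mu,\rho_l$. They do not depend on $c_0$, because only $T\le1/B_n$ is used until $c_0$ is chosen. We choose $K_0$ last. Since $\tau\le B_n^{1/3}$ and $n\wedge q\ge h\ge K_0\ell$, we may take $\tau$ as small, and $n\wedge q$ as large, as needed.

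From $\tau\ge m^{-1/6}$ we get $T\le2\log m/\log(1/\tau)$. Hence, for any given constant $C$ and for $K_0$ large,
\begin{equation}\label{eq:CT}
C^T\le m^{1/12}.
\end{equation}
The numbers $m_t=\alpha_tnq$ satisfy
\begin{equation}\label{eq:mt}
m_t\le2m_{t-1},\qquad m_T\ge cm,\qquad m\ge m_t\ge cm/T\ge c(n+q)\ell/\tau^2 .
\end{equation}
Let $\bar z_i^\top$ and $\bar v_j^\top$ be the rows of $\X U^*$ and $\sqrt qV^*$, and let $\Theta=D^*/\sqrt q$. Then $M_{ij}=\bar z_i^\top\Theta\bar v_j$. Averaging $M_{ij}^2$ along a row or column gives $|\Theta\bar z_i|,|\Theta\bar v_j|\le L$. Therefore $|\bar z_i|,|\bar v_j|\le L/\gamma_d$ and $\gamma_2(M)\le L^2/\gamma_d$.

For the analysis only, mark each observed entry independently with probability $m/(\mu nq\pi_{ij})$. Let $W_f^0$ equal $1/\alpha_f$ at the marked entries of fold $f$ and zero elsewhere. We write ``w.h.p.'' for a failure probability of at most $C(n+q)^{-5}$. Only $O(\ell)$ such events are used, so their total failure probability is at most $(n+q)^{-2}$.

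Lemma \ref{lem:main} rests on four further lemmas. All five are proved in Appendix B, under the assumptions of Lemma \ref{lem:main}.

\begin{lemma}\label{lem:sample}
For each fold $f\ne\mathrm I$, the matrix $W^0=W_f^0$ has the following properties w.h.p.
\begin{enumerate}
\item[(a)] Its row and column averages are at most $2$, and $\|W^0-\one\|_{op}\le C\tau\sqrt{nq}$.
\item[(b)] For all $i$, $|q^{-1}\sum_jW^0_{ij}\bar v_j\bar v_j^\top-I_r|\le C\tau$. For all $j$, $|n^{-1}\sum_iW^0_{ij}\bar z_i\bar z_i^\top-I_r|\le C\tau$.
\item[(c)] Let $b\ge\tau$, and let $\BB$ be a given set of locations determined by the preceding folds. In every row or column of which $\BB$ occupies a fraction at most $b$, the average of $W^0_{ij}1\{(i,j)\in\BB\}$ is at most $4b$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:pilot}
W.h.p., $\widehat r=r$ and $\|\widetilde M-M\|_{\max}\le C\tau$. On this event, for a suitable constant $K_1$,
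\[
\gamma_d/2\le\Lambda_{kk}\le2L,\quad|\phi_i|+|\psi_j|\le C,\quad|\theta^*_{ij}-\theta^0_{ij}|\le(K_1-1)\tau,\quad F(\theta^*)=M .
\]
\end{lemma}

\begin{lemma}\label{lem:weights}
For each $t$ and each of the two runs, $\|\cR_{W_t}\|\le C\tau$ w.h.p.
\end{lemma}

\begin{lemma}\label{lem:refine}
Condition on all fold assignments and marks and on the responses in folds I--IV, and suppose that the conclusions of Lemmas \ref{lem:pilot} and \ref{lem:weights} hold. Condition also on the event that $|e_{ij}|\le C\sqrt\ell$ throughout the remaining folds, which holds w.h.p. Then $\widehat\theta$ and $\widehat\theta'$ are independent. For every fixed $g$,
\[
\|\E\widehat\theta-\theta^*\|\le C\eps_n(1),\qquad
\|\langle g,\widehat\theta-\E\widehat\theta\rangle\|_{\psi_2}\le C\|g\|\sqrt{(1+B_n\ell)/m},
\]
and the same bounds hold for $\widehat\theta'$.
\end{lemma}

\subsection{Proof of Theorem \ref{th:main}}

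Apply Lemma \ref{lem:main} with $y_k=\bar s_k$. For $\mathcal F_k$ take the projections onto the spans of $s_k$ columns of $\X$, or only the identity if $\bar s_k=n$. With $\eta=C\eps_n(\bar s_k+x)$, we obtain
\begin{equation}\label{eq:sparse}
|\langle\widehat z_k-z_k^*,\X w\rangle|\le\eta\|\X w\|_2\qquad\text{whenever }\|w\|_0\le s_k .
\end{equation}
Take $K_2$ so large that $\lambda_k\ge8\eta/\sqrt{s_k}$. Put $\delta=\widehat u_k-u_k^*$ and $y=n^{-1/2}\|\X\delta\|_2$. We may assume $\delta\ne0$.

\medskip\noindent\textbf{Passing from sparse vectors to $\delta$.}
We use Maurey's sampling argument, as in \cite{Oli}. See \cite{BLT} for Lasso bounds with $\log(ep/s)$. Let $w$ be the average of $s_k$ independent vectors, each equal to $\|\delta\|_1\operatorname{sign}(\delta_j)$ times the $j$th basis vector with probability $|\delta_j|/\|\delta\|_1$. Then $w$ is $s_k$-sparse, $\E w=\delta$, and $n^{-1}\E\|\X w\|_2^2\le y^2+\|\delta\|_1^2/s_k$. Apply \eqref{eq:sparse} and Condition \ref{c4} to $w$ and take expectations:
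\begin{equation}\label{eq:maurey}
\frac{|\langle\widehat z_k-z_k^*,\X\delta\rangle|}{\sqrt n}\le\eta\Big(y+\frac{\|\delta\|_1}{\sqrt{s_k}}\Big),\qquad
\|\delta\|_2\le\rho_l^{-1/2}\Big(y+\frac{\|\delta\|_1}{\sqrt{s_k}}\Big).
\end{equation}

\noindent\textbf{Bounds for $\widehat u_k$.}
Let $J$ be the support of $u_k^*$. Optimality in \eqref{eq:lasso} and the first inequality in \eqref{eq:maurey} give
\[
y^2\le2\eta y+\tfrac54\lambda_k\|\delta_J\|_1-\tfrac34\lambda_k\|\delta_{J^c}\|_1 .
\]
Suppose first that $\|\delta_{J^c}\|_1\le3\|\delta_J\|_1$. Condition \ref{c4} gives $\|\delta_J\|_1\le y\sqrt{s_k/\rho_l}$. Hence $y\lesssim\sqrt{s_k}\lambda_k$ and $\|\delta\|_1\lesssim s_k\lambda_k$.

Otherwise $y^2+\lambda_k\|\delta_{J^c}\|_1/3\le2\eta y$. This gives $y\le2\eta$ and $\|\delta\|_1\le4\eta^2/\lambda_k$, so the same two bounds hold. In both cases \eqref{eq:maurey} yields $\|\delta\|_2\lesssim\sqrt{s_k}\lambda_k$.

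\medskip\noindent\textbf{The remaining bounds.}
Those for $\widehat v_k$ and $\widehat d_k$ are in Lemma \ref{lem:main}. They imply $\|\widehat d_k\widehat v_k-d_k^*v_k^*\|_2\lesssim\sqrt q\,\eps_n(q)$ and $\|\widehat d_k\widehat v_k\|_2\lesssim\sqrt q$. Now use
\[
\widehat\C_k-\C_k^*=\delta(\widehat d_k\widehat v_k)^\top+u_k^*(\widehat d_k\widehat v_k-d_k^*v_k^*)^\top,
\]
together with $\|\X u_k^*\|_2=\sqrt n$ and $\|u_k^*\|_2\le\rho_l^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Constants here depend on $r,\sigma,\gamma_d,\rho_l,K_X$. The Kullback--Leibler divergence between the models with means $M$ and $M'$ is $m\|M-M'\|_F^2/(2\sigma^2nq)$. We use the following standard fact \cite[Chapter 2]{Tsy}. If $N\ge2$ parameters are $2a$ apart and their pairwise divergences are at most $(\log N)/8$, then every estimator errs by at least $a$ with probability at least $1/4$ under one of them. This follows from Fano's inequality for $N\ge4$ and from Pinsker's inequality otherwise.

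Choose $U^0$ supported on the first $r$ rows so that $\X U^0/\sqrt n$ is orthonormal. Condition \ref{c4} makes this possible and gives $\|U^0\|_{op}+\|\X U^0\|_{\max}\le C$. Let $V^0$ consist of $r$ discrete cosine basis vectors, whose entries are at most $\sqrt{2/q}$ in size. Set $d_l^0=2\gamma_d(r+1-l)\sqrt q$. The resulting mean has bounded entries. Each perturbation below changes these entries by at most a constant, so Condition \ref{c2} holds for $L$ large.

\medskip\noindent\textbf{Left singular vectors.}
Let $s'=s_k-r$ and $p'=p-r\ge4s'$. Draw $\delta$ uniformly from the vectors with exactly $s'$ nonzero entries, each $\pm1/\sqrt{s'}$ and none among the first $r$ coordinates. By the inequalities of Markov and Hoeffding, at least half of these vectors satisfy $\|\X\delta\|_2\le2\sqrt n$ and $\|\X\delta\|_\infty\le C\sqrt\ell$. Call them good.

Two vectors at distance below $1/2$ share more than $3s'/4$ signed support coordinates. The fraction within that distance of a given vector is therefore at most
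\[
2^{s'}\{s'/(2p')\}^{3s'/4}\le\{s'/(2p')\}^{5s'/12}.
\]
Greedy selection, starting from a good pair $\pm\delta$, gives $N\ge2$ good vectors that are $1/2$ apart, with $\log N\ge cs_k\log(ep/s_k)$.

Put $\bar\delta=\delta-U^0(\X U^0)^\top\X\delta/n$ and $\epsilon=c\sqrt{\bar s_k/m}$. Replace $u_k^0$ by
\[
u_\delta=(1-\epsilon^2\|\X\bar\delta\|_2^2/n)^{1/2}u_k^0+\epsilon\bar\delta .
\]
This vector is $s_k$-sparse and preserves orthonormality of the factors. It changes each entry of the mean by at most $C\epsilon\sqrt\ell\le CB_n$.

The coordinates after the first $r$ show that distinct $u_\delta$ are at least $\epsilon/2$ apart. Their sums have norm bounded below, so a change of sign does not help. Condition \ref{c4}, applied to the $s$ largest coordinates, gives $\|\X w\|_2^2\ge\rho_ln\|w\|_2^2/2$ for every $2s$-sparse $w$. Thus all four losses involving $u_k^*$ or $\C_k^*$ have separation $c\epsilon$. The divergences are at most $Cm\epsilon^2\le(\log N)/8$ when the constant in $\epsilon$ is small.

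\medskip\noindent\textbf{Right singular vectors.}
At least half of the vectors $\delta\in\{\pm q^{-1/2}\}^q$ satisfy $\|V^{0\top}\delta\|_2^2\le2r/q$. By Hoeffding's inequality and greedy selection, $e^{cq}$ of these are $1/2$ apart. The vectors $\bar\delta=\delta-V^0V^{0\top}\delta$ are then $1/4$ apart, and their entries are at most $C/\sqrt q$. Replace $v_k^0$ by $(1-\epsilon^2\|\bar\delta\|_2^2)^{1/2}v_k^0+\epsilon\bar\delta$, where $\epsilon=c\sqrt{q/m}$. The three losses involving $v_k^*$ or $\C_k^*$ have separation $c\epsilon$, and the divergences are again at most $Cm\epsilon^2$. For $\C_k^*$, the larger of the two lower bounds is of order $\sqrt{(q+\bar s_k)/m}$.

\medskip\noindent\textbf{Singular values.}
Compare $d_k^0$ with $d_k^0+c\sqrt{q/m}$. For small $c$, the gaps remain at least $\gamma_d\sqrt q$ and the divergence is at most $(\log2)/8$. \qed

\section{Proofs of Lemmas}

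Besides the usual Chernoff, Hoeffding and spectral perturbation inequalities, we use three published results.
\begin{enumerate}
\item[(T1)] \emph{Bernstein's inequality} \cite[Theorem 2.10]{BLM}. If independent $Z_\nu$ satisfy $\sum_\nu\E|Z_\nu|^k\le k!C^kv$ for all $k\ge2$, then $|\sum_\nu(Z_\nu-\E Z_\nu)|\lesssim\sqrt{vy}+y$ with probability at least $1-2e^{-y}$. In the matrix form \cite[Theorem 1.6]{Tropp}, the $Z_\nu$ are independent centered $n\times q$ matrices of norm at most $b$, and $\sum\E Z_\nu Z_\nu^\top$ and $\sum\E Z_\nu^\top Z_\nu$ have norm at most $v$. Then $\|\sum Z_\nu\|_{op}\lesssim\sqrt{vy}+by$ with probability at least $1-(n+q)e^{-y}$.
\item[(T2)] \emph{Grothendieck's inequality} (see \cite{SS}). We have $|\sum_{i,j}N_{ij}G_{ij}|\le2\gamma_2(G)\|N\|_{\infty\to1}$, where $\|N\|_{\infty\to1}$ is the maximum of $a^\top Nb$ over sign vectors $a,b$.
\item[(T3)] \emph{The entropy bound} \cite[Theorem 6.7]{BLM}. Let $Z$ be a function of independent variables, and let $Z_\nu$ be its infimum over the $\nu$th variable. If $\sum_\nu(Z-Z_\nu)^2\le v$ almost surely, then $P(Z-\E Z>y)\le e^{-y^2/(2v)}$.
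\end{enumerate}

We also record how the folds depend on one another. Given the folds preceding $f$, locations belong to $\M_f$ independently. The conditional probability is zero at a location already used, and elsewhere it is
\begin{equation}\label{eq:condprob}
\frac{\varrho_f\pi_{ij}}{1-\pi_{ij}\sum_{f'<f}\varrho_{f'}}\in[\varrho_f\pi_{ij},\,2\varrho_f\pi_{ij}].
\end{equation}
In particular, a location is a marked entry of fold $f$ with conditional probability at most $2\alpha_f$.

\subsection{Proof of Lemma \ref{lem:sample}}

Unconditionally, the entries of $\alpha_fW^0$ are independent Bernoulli variables with mean $\alpha_f$. Moreover, $\alpha_f(n\wedge q)\ge ch/T\ge c\ell/\tau^2$. The scalar form of (T1) gives the bound on the averages and part (b). The matrix form gives
\[
\|W^0-\one\|_{op}\lesssim\sqrt{(n\vee q)\ell/\alpha_f}+\ell/\alpha_f\lesssim\tau\sqrt{nq}.
\]
For (c), condition on the preceding folds. In a row of the stated kind, the number of marked entries in $\M_f\cap\BB$ has mean at most $2b\alpha_fq$. It exceeds $4b\alpha_fq$ with probability at most $e^{-2b\alpha_fq/3}\le e^{-c\ell/\tau}$. Columns are treated in the same way, and a union bound finishes the proof. \qed

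\subsection{Proof of Lemma \ref{lem:pilot}}

\noindent\textbf{Average error.}
Put $\Delta=\check M-M$, and let $\Omega$ be the indicator matrix of $\M_{\rm I}$. We have $\|\Delta\|_{\max}\le\gamma_2(\Delta)\le C$. Taking tensor products of factors gives $\gamma_2(\Delta\circ\Delta)\le C$. Optimality of $\check M$ gives $\sum\Omega_{ij}\Delta_{ij}^2\le2\sum\Omega_{ij}e_{ij}\Delta_{ij}$. Apply (T2), and then (T1) with a union bound over sign vectors. W.h.p.,
\[
\varrho_{\rm I}\sum_{i,j}\pi_{ij}\Delta_{ij}^2\lesssim\|\Omega\circ\mathbf E\|_{\infty\to1}+\|\Omega-\E\Omega\|_{\infty\to1}\lesssim\sqrt{\varrho_{\rm I}m(n+q)}+n+q .
\]
Since $\varrho_{\rm I}h\ge\tau^{-4}/16$, it follows that
\begin{equation}\label{eq:avg}
\sum_{i,j}\pi_{ij}\Delta_{ij}^2\le C\tau^2m,\qquad\|\Delta\|_F\le C\tau\sqrt{nq}.
\end{equation}
By the inequalities of Weyl and Wedin, $\widehat r=r$ and the singular values of $Q=\check Z^\top\X U^*/\sqrt n$ lie in $[1/2,1]$. Also, $\tau^2n\ge\ell/B_n$, so w.h.p.\ every column has at most $\tau^2n$ entries in fold I.

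\medskip\noindent\textbf{The retained columns.}
Condition on fold I, and let $\pi'_{ij}$ be the conditional probabilities for fold II. Define
\[
\bar n_j=\sum_i\pi'_{ij},\qquad E_j=\bar n_j^{-1}\sum_i\pi'_{ij}\Delta_{ij}^2 .
\]
By \eqref{eq:condprob} and \eqref{eq:avg}, we have $\bar n_j\ge cm/q$, $\sum_j\bar n_j\le m$ and $\sum_jE_j\le C\tau^2q$. By (T1), w.h.p.\ every column $j$ has $\bar n_j\{1+O(B_n)\}$ entries in fold II, and its mean squared residual is $\sigma^2+E_j+O(B_n)$.

Among the columns discarded for their residuals, one has $E_j\le C\tau^2/\epsilon_0$. Among those discarded for their counts, one has $\bar n_j\le m/(\epsilon_0q)$. Since $B_n\le\tau^2$, every $j\in S$ therefore has $E_j\le C\tau^2$ and $\bar n_j\le Cm/q$. Outside fold I we have $\pi'_{ij}\ge cm/(nq)$, and fold I contributes at most $C\tau^2n$ to $\sum_i\Delta_{ij}^2$. Hence
\[
n^{-1}\sum_i\Delta_{ij}^2\le C\tau^2\qquad(j\in S).
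\]
Put $a_i^\circ=Q^{-\top}\bar z_i$ and $b_j^\circ=Q\Theta\bar v_j=n^{-1/2}\check Z^\top M_{\cdot j}$. Then $M_{ij}=a_i^{\circ\top}b_j^\circ$, $|a_i^\circ|\le C$ and $|b_j^\circ|\le L$. Moreover, $|\check b_j-b_j^\circ|\le C\tau$ for $j\in S$.

\medskip\noindent\textbf{Entrywise error.}
Apply Lemma \ref{lem:sample} to fold III, taking for $\BB$ all entries of the discarded columns and $b=3\epsilon_0$. For every $i$,
\[
G_i:=q^{-1}\sum_{j\in S}W^0_{ij}\check b_j\check b_j^\top\succeq(\gamma_d^2/4-12\epsilon_0L^2-C\tau)I_r\succeq(\gamma_d^2/8)I_r .
\]
Thus $w_j=W^0_{ij}G_i^{-1}\check b_j/q$ is feasible in (iii). Its objective value is at most $C$, because $\alpha_{\rm III}q\ge ch$. The minimizing weights obey the same bound and do not depend on the errors in fold III. They satisfy
\[
\widetilde a_i-a_i^\circ=\sum_jw_j(b_j^\circ-\check b_j)^\top a_i^\circ+\sum_jw_je_{ij}.
\]
So w.h.p.\ $\max_i|\widetilde a_i-a_i^\circ|\le C\tau+C\sqrt{\ell/h}\le C\tau$.

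In fold IV, Lemma \ref{lem:sample} now gives $n^{-1}\sum_iW^0_{ij}\widetilde a_i\widetilde a_i^\top\succeq I_r/2$ for every $j$. The same argument yields $\max_j|\widetilde b_j-b_j^\circ|\le C\tau$, and so $\|\widetilde M-M\|_{\max}\le C\tau$.

Weyl's inequality gives the bounds on $\Lambda$. The identity $|\Lambda\phi_i|^2=q^{-1}\sum_j\widetilde M_{ij}^2$ bounds $\phi_i$, and $\psi_j$ is bounded in the same way. The bound on $\theta^*-\theta^0=\cS(M-\widetilde M)$ follows and fixes $K_1$. In particular, $H^*$ is invertible and the cutoff equals one at $\theta^*$. Since $M$ has rank $r$, we get $F(\theta^*)=M\Psi(\Phi^\top M\Psi)^{-1}\Phi^\top M=M$. \qed

\subsection{Proof of Lemma \ref{lem:weights}}

Work on the event of Lemma \ref{lem:pilot}. For $g=(A,B,H)$, put $\cS^*g=A\Psi^\top+\Phi B^\top+\Phi H\Psi^\top$. Then
\begin{equation}\label{eq:adj}
\langle g,\cS(G)\rangle=\av\{(\cS^*g)_{ij}G_{ij}\},\qquad|(\cS^*g)_{ij}|+|(\cL g)_{ij}|\le C|g_{ij}|.
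\end{equation}
If $W\ge0$ has row and column averages at most $b$, then
\begin{equation}\label{eq:marg}
\av(W_{ij}|g_{ij}|^2)\le b\|g\|^2 .
\end{equation}

\noindent\textbf{The marked entries are balanced.}
Let $W^0=W^0_t$. We have $\Lambda\psi_j=b_j^*+O(\tau)$, and $b_j^*=n^{-1}\Phi^\top\X U^*\Theta\bar v_j$ is the image of $\bar v_j$ under a bounded matrix not depending on $j$. Lemma \ref{lem:sample}(a,b) and the symmetric argument therefore give
\begin{equation}\label{eq:cal}
\Big|\frac1q\sum_j(W^0_{ij}-1)\psi_j\psi_j^\top\Big|\le C\tau,\qquad
\Big|\frac1n\sum_i(W^0_{ij}-1)\phi_i\phi_i^\top\Big|\le C\tau .
\end{equation}
Let $\|g\|=\|\theta\|=1$. The entries of $\cS^*g$ have the form $\xi_i^\top\psi_j+\phi_i^\top\eta_j$ with $\av(|\xi_i|^2+|\eta_j|^2)\le C$. Those of $\cL\theta$ have the same form, with vectors $\xi_i',\eta_j'$. Expanding their product splits $\langle g,\cR_{W^0}\theta\rangle$ into four terms. The terms in $(\xi,\xi')$ and $(\eta,\eta')$ are at most $C\tau$ by \eqref{eq:cal}. The term in $(\xi,\eta')$ is
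\[
\sum_{k,l\le r}\frac1{nq}\sum_{i,j}(\xi_{ik}\phi_{il})(1-W^0_{ij})(\psi_{jk}\eta'_{jl}),
\]
which is at most $C\tau$ by Lemma \ref{lem:sample}(a). The fourth term is similar. Hence $\|\cR_{W^0}\|\le C\tau$.

\medskip\noindent\textbf{Few entries are blocked.}
Let $\varpi\in\R^{n+q}$ have its first $n$ entries equal to $1/n$ and the others equal to $1/q$. The constraints on $W_t$ give the entrywise bounds
\[
P_t\one\le4\cdot\one,\qquad P_t^\top\varpi\le4\varpi,\qquad\iota_{ij}^{t\top}\varpi\le2/m_t,\qquad\sum_{i,j}\iota_{ij}^t\le2\cdot\one .
\]
All these arrays are nonnegative, so $\|\Sigma_t\varpi\|_\infty\le16\|\Sigma_{t-1}\varpi\|_\infty+4/m_t$. By \eqref{eq:mt} and \eqref{eq:CT},
\[
\|\Sigma_t\varpi\|_\infty\le C^T/m\le m^{-11/12}.
\]
Since $\Sigma_t$ is symmetric, Markov's inequality shows that $\BB_t$ occupies a fraction at most $m^{-1/6}\le\tau$ of every row and every column.

The set $\BB_{t-1}$ is determined by the folds preceding $t$. By Lemma \ref{lem:sample}(c), the restriction $W'$ of $W^0$ to $\BB_{t-1}$ has row and column averages at most $4\tau$. The matrix $W^0-W'$ is feasible in the definition of $W_t$. By \eqref{eq:adj}, \eqref{eq:marg} and Cauchy--Schwarz, $\|\cR_{W^0-W'}-\cR_{W^0}\|\le C\tau$. The claim follows from the minimality of $W_t$. \qed

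\subsection{Proof of Lemma \ref{lem:refine}}

After the conditioning, all $W_t$ are fixed. The remaining errors $e_\nu$, indexed by their locations $\nu$, are independent and lie in $[-C\sqrt\ell,C\sqrt\ell]$. For a large enough truncation constant, they satisfy $\|e_\nu\|_{\psi_2}\le C$ and $|\E e_\nu|\le C/m$. The two runs use disjoint errors, so they are independent. We analyze the first.

The function $a_i^\top H^{-1}b_j$ agrees with $(\cL\theta)_{ij}$ to first order at $\theta^0_{ij}$, and it has bounded second derivatives on the support of the cutoff. Consequently $F(\theta)_{ij}-(\cL\theta)_{ij}$ is a smooth function of $\theta_{ij}$ whose gradient is bounded by $C\tau$ and whose Hessian is bounded by $C$, everywhere. By \eqref{eq:adj} and \eqref{eq:marg}, every matrix $G$ satisfies
\begin{equation}\label{eq:G}
\|\cS\{(\one-W_t)\circ G\}\|^2+\|\cS(W_t\circ G)\|^2\le C\av\{(1+W_{t,ij})G_{ij}^2\}.
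\end{equation}
Define $\cK_t(\theta)=\cS[(\one-W_t)\circ\{F(\theta)-M\}]$. Lemma \ref{lem:weights}, the gradient bound, \eqref{eq:G} and \eqref{eq:marg} show that $\cK_t$ is globally $C\tau$-Lipschitz. The update \eqref{eq:update} reads
\begin{equation}\label{eq:rec}
\theta^t-\theta^*=\cK_t(\theta^{t-1})+\cS(W_t\circ\mathbf E).
\end{equation}
Write $\beta^t=\E\theta^t-\theta^*$ and $\zeta^t=\theta^t-\E\theta^t$, and put $\omega_t=(1+\tau\sqrt\ell)/\sqrt{m_t}$.

\medskip\noindent\textbf{An upper bound for the fluctuation.}
Let $\Xi$ be a triple depending on the error vector. For two error vectors $e,e'$ in the truncation cube, let $D_\nu\Xi$ be the change in $\Xi(e)$ when $e_\nu$ alone is replaced by $e'_\nu$. Define the seminorm
\[
N(\Xi)=\sup_{e,e'}\sup_{\|g\|\le1}\Big(\sum_\nu\langle g,D_\nu\Xi\rangle^2\Big)^{1/2},
\]
and put $N_t=N(\theta^t)$, so that $N_0=0$.

Let $\|g\|\le1$. The quantity $\langle g,\cS(W_t\circ\mathbf E)\rangle$ is linear in the errors, and its squared coefficients sum to at most
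\[
m_t^{-1}\av\{W_{t,ij}(\cS^*g)_{ij}^2\}\le C/m_t .
\]
Its centered $\psi_2$ norm is therefore at most $C/\sqrt{m_t}$, and $N\{\cS(W_t\circ\mathbf E)\}\le C\sqrt{\ell/m_t}$.

For the other term in \eqref{eq:rec}, write $\theta=\theta^{t-1}(e)$. Taylor's formula gives
\[
D_\nu\cK_t(\theta)=\cK_t'(\theta)D_\nu\theta+\cS\{(\one-W_t)\circ G^\nu\},\qquad|G^\nu_{ij}|\le C|(D_\nu\theta)_{ij}|^2 .
\]
The derivative $\cK_t'(\theta)$ does not depend on $\nu$ and has norm at most $C\tau$. The first term thus contributes at most $C\tau N_{t-1}$ to the seminorm.

For the second term, note that $\|D_\nu\theta\|\le N_{t-1}$. Every coordinate functional has norm at most $\sqrt{n+q}$, so $\sum_\nu|(D_\nu\theta)_{ij}|^2\le C(n+q)N_{t-1}^2$. By Cauchy--Schwarz and \eqref{eq:marg},
\begin{align*}
&\sum_\nu\langle g,\cS\{(\one-W_t)\circ G^\nu\}\rangle^2\\
&\quad\le C\sum_\nu\av\{(1+W_{t,ij})|g_{ij}|^2|(D_\nu\theta)_{ij}|^2\}\,\av\{(1+W_{t,ij})|(D_\nu\theta)_{ij}|^2\}\\
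&\quad\le C(n+q)N_{t-1}^4 .
\end{align*}
We have shown that
\[
N\{\cK_t(\theta^{t-1})\}\le C\tau N_{t-1}+C\sqrt{n+q}\,N_{t-1}^2 .
\]
Suppose that $N_{t-1}\le K_3\sqrt{\ell/m_{t-1}}$. By \eqref{eq:mt}, the right side is at most $C(K_3+K_3^2)\tau\sqrt{\ell/m_t}$. Taking first $K_3$ large and then $\tau$ small, we obtain by induction
\[
N_t\le K_3\sqrt{\ell/m_t},\qquad N\{\cK_t(\theta^{t-1})\}\le C\tau\sqrt{\ell/m_t}.
\]
Apply (T3) to $\pm\langle g,\cK_t(\theta^{t-1})\rangle$ and add the linear term. This gives
\begin{equation}\label{eq:fluct}
\|\langle g,\zeta^t\rangle\|_{\psi_2}\le C\omega_t\|g\| .
\end{equation}

\noindent\textbf{Two upper bounds for the covariances.}
Let $\kappa^t_{ij}=|\operatorname{Cov}(a_i^t,b_j^t)|$. For a centered coordinate $Z$ of $a_i^t$, \eqref{eq:fluct} gives $\E Z^2\le Cn\omega_t^2\le C$. Hence
\[
\frac1q\sum_j|\E(Zb_j^t)|^2\le\|\E(Z\zeta^t)\|^2=\sup_{\|g\|\le1}\{\E(Z\langle g,\zeta^t\rangle)\}^2\le C\omega_t^2 .
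\]
It follows that
\begin{equation}\label{eq:cov1}
\av\{(\kappa_{ij}^t)^2\}\le C\omega_t^2 .
\end{equation}

Next, let $I^{t,\nu}\in\R^{n+q}$ list the suprema over the cube of $|\partial a_i^t/\partial e_\nu|$ and $|\partial b_j^t/\partial e_\nu|$. For $\nu\in\M_t$, \eqref{eq:rec} gives $I^{t,\nu}\le C\iota_\nu^t$. For $\nu$ in an earlier fold of the run, the bounded gradient of $F$ gives, with $\partial=\partial/\partial e_\nu$,
\[
|\partial a_i^t|\le\frac Cq\sum_j(1+W_{t,ij})\big(|\partial a_i^{t-1}|+|\partial b_j^{t-1}|+|\partial H^{t-1}|\big).
\]
The analogous bound holds for $b_j^t$.

Every iterate lies in the range of $\cS$, so it satisfies $H=\Phi^\top A/n=B^\top\Psi/q$. Thus $|\partial H|$ is at most a constant times the average of the $|\partial a_i|$, and also at most a constant times the average of the $|\partial b_j|$. Therefore $I^{t,\nu}\le CP_tI^{t-1,\nu}$. Induction now gives $\sum_\nu I^{t,\nu}(I^{t,\nu})^\top\le C^{t}\Sigma_t$ entrywise.

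If two functions of independent variables are $l_\nu$- and $l'_\nu$-Lipschitz in the $\nu$th variable, their covariance is at most $\sum_\nu l_\nu l'_\nu\operatorname{Var}(e_\nu)$ in absolute value. To see this, expand both into Doob martingale differences. The $\nu$th differences have variances at most $l_\nu^2\operatorname{Var}(e_\nu)$ and $l_\nu'^2\operatorname{Var}(e_\nu)$, and Cauchy--Schwarz applies term by term. Together with \eqref{eq:CT}, this yields
\begin{equation}\label{eq:cov2}
\kappa_{ij}^t\le C^T(\Sigma_t)_{i,n+j}\le m^{-1/2}\qquad\text{for all }(i,j)\notin\BB_t .
\end{equation}

\noindent\textbf{An upper bound for the bias.}
Put $\zeta=\zeta^{t-1}$, with components $\zeta_{ij}=(\zeta_i^a,\zeta_j^b,\zeta^H)$, and let $G=\E F(\theta^*+\zeta)-M$. By \eqref{eq:rec}, the Lipschitz property of $\cK_t$ and \eqref{eq:G},
\begin{equation}\label{eq:bias}
\|\beta^t\|\le C\tau\|\beta^{t-1}\|+C\big[\av\{(1+W_{t,ij})G_{ij}^2\}\big]^{1/2}+C/m .
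\end{equation}
For $t=1$ we have $G=0$. For $t\ge2$, set
\[
Q_{ij}=F(\theta^*+\zeta)_{ij}-(a_i^*+\zeta_i^a)^\top H^{*-1}(b_j^*+\zeta_j^b).
\]
Since $\zeta$ is centered, $|G_{ij}|\le C\kappa_{ij}^{t-1}+\E|Q_{ij}|$. If $|\zeta_{ij}|\le\tau$, the cutoff equals one and $|Q_{ij}|\le C|\zeta^H|$. In all cases $|Q_{ij}|\le C(1+|\zeta_{ij}|^2)$. By \eqref{eq:fluct}, $|\zeta_{ij}|$ has $\psi_2$ norm at most $C\sqrt{n+q}\,\omega_{t-1}\le C$. Therefore
\[
\E|Q_{ij}|\le C\omega_{t-1}+CP(|\zeta_{ij}|>\tau)^{1/2}.
\]
Using $T\le c_0/B_n$ and $\tau^2\ge B_n$, we find
\[
(n+q)\omega_{t-1}^2/\tau^2\le C(\tau^{-2}+\ell)T/h\le Cc_0(\ell^{-1}+B_n).
\]
We now choose $c_0$ so small that $P(|\zeta_{ij}|>\tau)\le2\exp\{-2K(\ell\wedge B_n^{-1})\}$. Since $e^{-\ell}\le m^{-1/2}\le\omega_t$ and $\omega_{t-1}\le\sqrt2\,\omega_t$, this gives
\[
|G_{ij}|\le C(\kappa_{ij}^{t-1}+\omega_t+e^{-K/B_n}).
\]
Insert this into \eqref{eq:bias}. Use \eqref{eq:cov1} for the unweighted average. Use \eqref{eq:cov2} for the weighted one, which is allowed because $W_t$ vanishes on $\BB_{t-1}$. For $\tau$ small, the result is
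\[
\|\beta^t\|\le\tau^{1/2}\|\beta^{t-1}\|+C(\omega_t+e^{-K/B_n}).
\]
We have $\omega_t\le2^{(T-t)/2}\omega_T$, $\tau^{1/2}\le1/2$ and $\|\beta^0\|\le1$. Iteration therefore gives
\[
\|\beta^T\|\le\tau^{T/2}+C(\omega_T+e^{-K/B_n}).
\]
By the definition of $T$, either $\tau^{T/2}\le m^{-1/2}$ or $T\ge c_0/(2B_n)$. In the second case $\tau^{T/2}\le e^{-K/B_n}$ once $K_0$ is large. Finally, $\tau^2\ell=B_n\ell\vee(B_n\ell)^{2/3}\le1+B_n\ell$, so $\omega_T\le C\sqrt{(1+B_n\ell)/m}$. Together with \eqref{eq:fluct}, this proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:main}}

Condition as in Lemma \ref{lem:refine}. Let $\Gamma$ be a fixed linear map into a Euclidean space, with norm at most $C$ and rank at most $y_1$. Lemma \ref{lem:refine} and a $1/2$-net of the unit sphere in the range of $\Gamma$ give, for every $y_2\ge1$,
\begin{equation}\label{eq:net}
P\{\|\Gamma(\widehat\theta-\theta^*)\|>C\eps_n(y_1+y_2)\}\le e^{-y_2}.
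\end{equation}
The same holds for $\widehat\theta'$. Below we take $y_2=x+C$, except in the union bound over $\mathcal F_k$, where we take $y_2=y_k+x+C$. Since $r$ is bounded, the total conditional failure probability is at most $e^{-x}$.

Taking $\Gamma$ to be the identity gives $\|\widehat\theta-\theta^*\|\le C\eps_n(n+q)\le CB_n$. In particular, $\|\widehat\theta\|\le C$. Let $G_A=A^{*\top}A^*/n$ and $G_B=B^{*\top}B^*/q$. Both are within $C\tau$ of $\Lambda^2$. We have
\[
\widehat A^\top\widehat A'/n-G_A=(\widehat A-A^*)^\top A^*/n+\widehat A^\top(\widehat A'-A^*)/n .
\]
Apply \eqref{eq:net} with $y_1=r^2$ to the first term. Apply it to the second term conditionally on $\widehat\theta$, using the independence of the two runs. Treating $B$ in the same way and $H$ directly, we obtain
\[
|\widehat G_A-G_A|+|\widehat G_B-G_B|+|\widehat H-H^*|\le C\eps_n(x).
\]

Now
\[
\frac M{\sqrt{nq}}=\big(n^{-1/2}A^*G_A^{-1/2}\big)\big(G_A^{1/2}H^{*-1}G_B^{1/2}\big)\big(q^{-1/2}B^*G_B^{-1/2}\big)^\top,
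\]
and the outer factors have orthonormal columns. The middle factor therefore has singular values $d_k^*/\sqrt q$. Its singular vectors $\xi_k,\eta_k$ can be signed so that $z_k^*=n^{-1/2}A^*G_A^{-1/2}\xi_k$ and $v_k^*=q^{-1/2}B^*G_B^{-1/2}\eta_k$.

Inverses and square roots are Lipschitz near these well-conditioned matrices, so the middle factor is estimated within $C\eps_n(x)$. Weyl's inequality gives the bound for $\widehat d_k$. The symmetric dilation of the middle factor has eigenvalues $\pm d_k^*/\sqrt q$, which are at least $\gamma_d$ apart. By the Davis--Kahan theorem, a common sign for $(\widehat\xi_k,\widehat\eta_k)$ gives $|\widehat\xi_k-\xi_k|+|\widehat\eta_k-\eta_k|\le C\eps_n(x)$. Hence, up to remainders of Euclidean norm at most $C\eps_n(x)$,
\[
\widehat z_k-z_k^*=n^{-1/2}(\widehat A-A^*)G_A^{-1/2}\xi_k,\qquad
\widehat v_k-v_k^*=q^{-1/2}(\widehat B-B^*)G_B^{-1/2}\eta_k .
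\]
Both right sides are fixed bounded linear functions of $\widehat\theta-\theta^*$. Apply \eqref{eq:net} to the first, composed with each $P\in\mathcal F_k$, and take a union bound. Apply it to the second with $y_1=q$, noting that $x\le2\ell\le q$. This gives the remaining two bounds. \qed

\end{document}
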